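# A One-Step Proof of the Support Bound for Impact-Based Fair-Ranking Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Impact-based fair ranking chooses a stochastic ranking policy by maximizing the Nash social welfare of the items. Uehara, Nishimura, Sukegawa, and Takano showed that, with $n$ items, the impacts of any optimal policy can be reproduced by mixing at most $n$ deterministic ranking tensors. Their proof passes to an impact polytope, uses the welfare gradient to expose a face, and applies Carathéodory's theorem within that face. We prove the full theorem by repeating one reweighting step. The step holds the impacts of only $n-1$ items fixed and moves in a direction that does not harm the last item. Optimality then fixes the last impact as well. The only outside fact used is that a homogeneous linear system with more unknowns than equations has a nonzero solution. The same step compresses nonoptimal mixtures without loss of welfare, and it realizes any optimal impact vector for $m$ users with $m+n-1$ single-user rankings in total.

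## 1 Introduction

A platform that ranks items for its users also decides how clicks and revenue are divided among item providers. Saito and Joachims [8] treat this as a fair-division problem and maximize the Nash social welfare of the resulting item impacts. The optimal policy is generally randomized, so the cost of storing it depends on how many deterministic policies must be mixed. Uehara et al. [11, Theorem 3.2] proved that $n$ components always suffice for $n$ items, however many users there are.

Bounds of this kind have a long history. Carathéodory's theorem [1, 10] represents any point of a convex hull in $\mathbb{R}^n$ with $n+1$ points, and several authors have saved one point by using optimality or dominance. Piunovskiy and Zhang [7] do so through the description of Pareto-optimal faces due to Feinberg and Shwartz [4]. Main and Randour [6, Section 6.3] obtain such a bound for multi-objective decision processes. Long [5] obtains one for dominated strategies, using either Radon's theorem or a refinement of the conical Carathéodory theorem. Closest to our argument, Cotter et al. [2, Lemma 3] shrink a randomized classifier by taking an optimal vertex of a linear program in the mixture weights.

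The face and vertex arguments both have two stages. They first place the solution in a suitable geometric object, and then invoke a general sparsity theorem for that object. The usual proof of the sparsity theorem is an elimination step, which shifts weight along a linear dependence until one weight vanishes.

In this paper, we observe that the elimination step proves the theorem by itself once one of its equations is left out. The step is classical, and a version with all the equations appears in [11, Lemma A.1]. We write it multiplicatively, as is customary for extremal measures [3]. The paper makes two contributions.

1. **A direct proof of the exact support bound.** We prove the theorem of [11] at full strength from the solvability of an underdetermined homogeneous system. The proof uses no derivatives, concavity, faces, compactness, or linear programming, and it does not invoke Carathéodory's theorem.
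2. **Two consequences of the same step.** Every mixture can be reduced to $n$ components without lowering any impact. With separate weights for each user, every optimal impact vector needs at most $m+n-1$ rankings in total, and this bound is tight. These are ranking versions of known bounds [2, 4, 6, 9].

## 2 Setup and Mixture Representation

This section fixes the model, in the notation of [11].

### 2.1 The Fair-Ranking Problem

There are $m$ users and $n$ items, and $[n]:=\{1,\dots,n\}$. Let $\mathcal{P}$ be the set of $n\times n$ permutation matrices, with rows indexed by items and columns by positions. A *policy* is a tuple $X=(X_u)_{u\in[m]}$ in which each $X_u$ is a convex combination of matrices in $\mathcal{P}$. We write $\mathcal{X}$ for the set of policies and call the members of $\mathcal{P}^m$ *deterministic ranking tensors*.

Given relevance scores $r(u,i)\ge 0$ and position weights $e(k)\ge 0$, the impact of item $i$ and the impact vector are

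$$
\mathrm{Imp}_i(X):=\sum_{u=1}^m\sum_{k=1}^n e(k)\,r(u,i)\,X_{u,i,k},
\qquad
\boldsymbol{I}(X):=\big(\mathrm{Imp}_i(X)\big)_{i\in[n]}. \tag{2.1}
$$

This includes the top-$K$ model of [11], where $e(k)=0$ for $k>K$. For a fixed $\eta>0$, a policy is *optimal* if it maximizes

$$
F_\eta(X):=\sum_{i=1}^n\log\big(\eta+\mathrm{Imp}_i(X)\big) \tag{2.2}
$$

over $\mathcal{X}$.

### 2.2 Mixtures of Deterministic Rankings

A *mixture with $S$ components* is an expression

$$
X=\sum_{s=1}^S\beta_sP^{(s)},\qquad P^{(s)}\in\mathcal{P}^m,\qquad \beta_s>0,\qquad \sum_{s=1}^S\beta_s=1. \tag{2.3}
$$

Every mixture is a policy. Conversely, a policy has by definition a *per-user representation*

$$
X_u=\sum_{\ell=1}^{S_u}\rho_{u,\ell}\,\Pi_u^{(\ell)},\qquad \Pi_u^{(\ell)}\in\mathcal{P},\qquad \rho_{u,\ell}>0,\qquad \sum_{\ell=1}^{S_u}\rho_{u,\ell}=1. \tag{2.4}
$$

Giving the tensor $(\Pi_u^{(\ell_u)})_{u\in[m]}$ the weight $\prod_u\rho_{u,\ell_u}$ writes it as a mixture.

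## 3 Compression by a Single Reweighting Step

We first state the support bound and explain the step that proves it. We then compare the argument with earlier ones and record two consequences. Appendix A contains the complete proofs.

### 3.1 Exact Support Bound

The following statement is Theorem 3.2 of [11].

**Theorem 3.1 (Exact support bound).** *For every optimal policy $X^\star\in\mathcal{X}$, there is a mixture $X^{\mathrm{cmp}}$ with at most $n$ components such that*

$$
\boldsymbol{I}(X^{\mathrm{cmp}})=\boldsymbol{I}(X^\star),\qquad F_\eta(X^{\mathrm{cmp}})=F_\eta(X^\star). \tag{3.1}
$$

Preserving the total weight and all $n$ impacts would impose $n+1$ equations on a change of weights. We omit the equation for item $n$. With more than $n$ components, the remaining equations leave a line along which the weights can move, and one of its two directions does not harm item $n$. We follow that direction until a weight vanishes. Item $n$ cannot have gained, because the policy was already optimal. Appendix A.1 writes this out.

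### 3.2 Comparison with Earlier Arguments

The proof in [11] has five parts: the reduction to the impact polytope, the first-order optimality condition, the dimension bound for the exposed face, the identification of that face as a convex hull of deterministic impact vectors, and Carathéodory's theorem. Our proof drops the first four and replaces the fifth by its elementary step. What it adds is a choice of sign and the fact that the logarithm is strictly increasing.

The shortest alternative we know adapts the method of Cotter et al. [2]. One maximizes $\mathrm{Imp}_n$ over the mixture weights subject to $\mathrm{Imp}_i\ge\mathrm{Imp}_i(X^\star)$ for $i<n$, takes an optimal vertex, and counts its active constraints. The optimality of $X^\star$ then gives equality of all impacts. We share with that method the idea of treating one coordinate as an objective. Its support reduction, however, rests on two facts from linear programming: the maximum is attained at a vertex, and a vertex has as many independent active constraints as there are variables. Our proof needs neither these facts nor the auxiliary program.

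Some elimination work is unavoidable for arguments of this generality. Appendix A.4 shows that any proof which treats the component impact vectors as arbitrary nonnegative vectors also proves Carathéodory's theorem in $\mathbb{R}^{n-1}$.

### 3.3 Compression of Arbitrary Mixtures

Optimality enters only at the end of the step, so the step also applies to the output of an approximate solver.

**Proposition 3.2 (Compression without welfare loss).** *For every mixture $X$, there is a mixture $X'$ of at most $n$ of its components with $\mathrm{Imp}_i(X')=\mathrm{Imp}_i(X)$ for $i<n$ and $\mathrm{Imp}_n(X')\ge\mathrm{Imp}_n(X)$. In particular, $F_\eta(X')\ge F_\eta(X)$.*

For nonoptimal input, the procedure in [11] preserves all impacts and guarantees $n+1$ components. Allowing one item to gain gives the threshold $n$ for every input.

### 3.4 Compression of Per-User Representations

A mixture of $n$ tensors lists $mn$ single-user rankings. Applying the step to (2.4) reduces this product to a sum.

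**Proposition 3.3 (Tight per-user bound).** *For every optimal policy $X^\star$, some policy with impact vector $\boldsymbol{I}(X^\star)$ has a per-user representation with*

$$
\sum_{u=1}^m S_u\le m+n-1. \tag{3.2}
$$

*For all $m$ and $n$, there is an instance in which neither this bound nor that of Theorem 3.1 can be lowered.*

Thus at most $n-1$ users need any randomization. For $K=1$, users act as divisible goods, and (3.2) is the bound of $n-1$ sharings from fair division [9]. Feinberg and Shwartz [4] prove an analogous count for constrained Markov decision processes.

## 4 Conclusion

The support bound for impact-based fair ranking follows from one elimination step with one equation omitted. The proof uses only that impacts are linear in the policy and that welfare is a function of the impacts which strictly increases in one of them. It therefore holds unchanged for every such welfare function, including nonconcave and discontinuous ones.

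**Limitations.** Our contribution is a shorter route to a known theorem, and the elimination technique itself is not new. The results concern a fixed set of users. They do not address the subsampling and unseen-user guarantees of [11].

## A Proofs for Compression by Reweighting

Appendix A.1 is the entire proof of the main theorem. The later subsections prove the supplementary claims of Section 3.

### A.1 Exact support bound

*Proof of Theorem 3.1.* Write $X^\star=\sum_{s=1}^S\beta_sP^{(s)}$ as in (2.3), and suppose that $S>n$. The $n$ homogeneous equations

$$
\sum_{s=1}^S\beta_sc_s=0,\qquad \sum_{s=1}^S\beta_sc_s\,\mathrm{Imp}_i(P^{(s)})=0\quad(1\le i<n) \tag{A.1}
$$

have a nonzero solution $\boldsymbol{c}\in\mathbb{R}^S$. Choose its sign so that $d:=\sum_s\beta_sc_s\,\mathrm{Imp}_n(P^{(s)})\le 0$. By the first equation, $\boldsymbol{c}$ has a positive entry, so after positive scaling we may also assume $\max_s c_s=1$. Set

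$$
X':=\sum_{s=1}^S\beta_s(1-c_s)\,P^{(s)}. \tag{A.2}
$$

These weights are nonnegative and sum to one, and at least one is zero. Hence $X'$ is a mixture with fewer components. By linearity, passing from $X^\star$ to $X'$ leaves the first $n-1$ impacts unchanged and adds $-d\ge 0$ to the last. If $d<0$, then $F_\eta(X')>F_\eta(X^\star)$, contrary to optimality. So $\boldsymbol{I}(X')=\boldsymbol{I}(X^\star)$, and $X'$ is again optimal. Repeat until at most $n$ components remain. $\square$

### A.2 Arbitrary mixtures

*Proof of Proposition 3.2.* The construction (A.1)–(A.2) does not use optimality. Applied to any mixture with more than $n$ components, it removes a component, preserves the first $n-1$ impacts, and does not decrease the last. Repeating it proves the claim. $\square$

### A.3 Per-user bound and tightness

*Proof of Proposition 3.3.* Take a per-user representation (2.4) of $X^\star$ and let

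$$
v_{u,\ell,i}:=\sum_{k=1}^n e(k)\,r(u,i)\,(\Pi_u^{(\ell)})_{i,k},
\qquad\text{so that}\qquad
\mathrm{Imp}_i(X^\star)=\sum_{u,\ell}\rho_{u,\ell}\,v_{u,\ell,i}. \tag{A.3}
$$

If $\sum_uS_u>m+n-1$, then the $m+n-1$ equations

$$
\sum_{\ell}\rho_{u,\ell}\,c_{u,\ell}=0\quad(u\in[m]),\qquad
\sum_{u,\ell}\rho_{u,\ell}\,c_{u,\ell}\,v_{u,\ell,i}=0\quad(1\le i<n) \tag{A.4}
$$

have a nonzero solution. Choose its sign so that $\sum_{u,\ell}\rho_{u,\ell}c_{u,\ell}v_{u,\ell,n}\le0$. The first $m$ equations force a positive entry, so we may scale the largest entry to $1$.

The weights $\rho_{u,\ell}(1-c_{u,\ell})$ form a probability vector for each user, and at least one weight is zero. The first $n-1$ impacts are unchanged. The last does not decrease, so by optimality it is unchanged too. Repeating the step gives (3.2).

For tightness, we extend the single-user example of [11, Proposition 3.3]. Let $e(1)=1$ and $e(k)=0$ for $k>1$. For every item $i$, let $r(1,i)=mn$ and $r(u,i)=1$ for $u\ge2$. Under every policy, the impacts sum to $W:=mn+m-1$, and uniformly random rankings make them equal. By the arithmetic–geometric mean inequality applied to the numbers $\eta+\mathrm{Imp}_i(X)$, every optimal policy therefore gives each item the impact $W/n\ge m$.

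Users $2,\dots,m$ together supply at most $m-1$ to any item. Hence each of the $n$ items must be ranked first for user $1$ with positive probability. Every optimal mixture thus has at least $n$ components. Likewise, every per-user representation of an optimum has $S_1\ge n$, and so $\sum_uS_u\ge m+n-1$. $\square$

### A.4 Why an elimination step remains

Both our proof and that of [11] apply to arbitrary component impact vectors. They show that, for every finite nonempty $V\subset\mathbb{R}^n_{\ge0}$, a maximizer of $\sum_i\log(\eta+y_i)$ over $\mathrm{conv}(V)$ is a convex combination of at most $n$ points of $V$. We check that this statement implies Carathéodory's theorem in $\mathbb{R}^{n-1}$.

Let $\boldsymbol{q}$ be a convex combination of $\boldsymbol{q}_1,\dots,\boldsymbol{q}_T\in\mathbb{R}^{n-1}$. Define

$$
\boldsymbol{v}_t:=M\mathbf{1}+\Big(\boldsymbol{q}_t-\boldsymbol{q},\ -\sum_{j=1}^{n-1}(\boldsymbol{q}_t-\boldsymbol{q})_j\Big)\in\mathbb{R}^n, \tag{A.5}
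$$

with $M$ large enough that all entries are nonnegative. The convex hull of these vectors contains $M\mathbf{1}$, and all its points have coordinate sum $nM$. By the arithmetic–geometric mean inequality, $M\mathbf{1}$ is the maximizer. It is therefore a convex combination of at most $n$ of the $\boldsymbol{v}_t$. Reading off the first $n-1$ coordinates expresses $\boldsymbol{q}$ as a convex combination of at most $n$ of the $\boldsymbol{q}_t$.
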